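# SMOOTHING NOISY DATA SO THAT THE RESIDUALS LOOK LIKE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much accuracy is lost when a fitted curve must leave residuals that pass a test for pure noise. The errors are independent and normal with known variance σ². The criterion is the expected square error at the n data points, maximized over a compact class of curves, and all estimators are allowed. For every such class we find the minimax error under the most exacting test of a fixed level, up to a remainder that is negligible when the error is large compared with σ²/n. Up to this remainder, it lies between one and two times the unrestricted minimax error. For a Sobolev ellipsoid of order s the ratio tends to

$$\left[\frac{4(s+1)}{2s+3}\right]^{2s/(2s+1)},$$

and this value is realized by one explicit test and one explicit estimator, neither of which depends on s. For sparse vectors the ratio tends to one. Finally, for a roughness penalty of order m and 0 < s ≤ 2m, the smoothest curve whose residuals pass a test of fixed level is never asymptotically minimax, whatever the test.

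## 1. Introduction

Let $y_i=g(t_i)+\epsilon_i$, $i=1,\dots,n$, where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables and $\sigma$ is known. For a curve $f$ put

$$J(f)=\int_0^1 (f^{(m)}(u))^2du,\qquad R(f)=\frac1n\sum_{i=1}^n(y_i-f(t_i))^2,\qquad \psi(f)=\frac1n\sum_{i=1}^n(f(t_i)-g(t_i))^2 .$$

Reinsch [18] proposed to estimate $g$ by solving the problem

(B) minimize $J(f)$ subject to $R(f)\le S$,

with $S$ close to $\sigma^2$. Wold's experiments [23] favored a smaller $S$. Wahba [22] supplied a reason: for sufficiently smooth $g$, the spline with the best smoothing parameter has expected residual mean square below $\sigma^2$.

Behind (B) lies a general principle, that the residuals of a good fit should be a plausible sample of the noise. It appears in Morozov's discrepancy principle [14], in rules based on the periodogram of the residuals [11], and in the multiscale methods of Nemirovskii [15], Davies and Kovac [4], and Grasmair, Li and Munk [9]. Wahba's result concerns one statistic and one family of estimators. It leaves open whether the fault lies with the sum of squares, with splines, or with the principle itself. We answer this question by considering all tests and all estimators.

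Identify a curve with its vector of values at the $t_i$, and let $\Theta\subset\mathbb R^n$ be a compact class of curves. A *test of level* $\alpha\in(0,1)$ is a closed set $C\subset\mathbb R^n$ with $P(\epsilon\in C)\ge1-\alpha$. An estimator $f$ *passes* $C$ if $y-f\in C$ for all $y$. Estimators may be nonlinear or randomized, and may depend on $\Theta$ and $C$. Define

$$M(\Theta,C)=\inf_{f\text{ passes }C}\ \sup_{g\in\Theta}\ \frac n{\sigma^2}E\,\psi(f),\qquad M=M(\Theta,\mathbb R^n),\qquad M_\alpha=\sup_{C\text{ of level }\alpha}M(\Theta,C).$$

Thus $M$ is the ordinary minimax error, in units of $\sigma^2/n$, and $M_\alpha/M$ is the cost of the principle.

Theorem 1 gives a quantity $W$, defined by a transportation distance, such that $M\le W\le 2M$ and

$$\sqrt W-\sqrt{2\log\tfrac1\alpha}\ \le\ \sqrt{M_\alpha}\ \le\ \sqrt W+\sqrt{2\log\tfrac1{1-\alpha}} . \tag{1.1}$$

This holds for every $n$ and every compact $\Theta$. A convex test adds only a constant to $M$, so any larger cost comes from nonconvex tests, such as those which reject residuals for being too small. Theorem 2 evaluates $\sqrt{M_\alpha}$ for every ellipsoid, up to an additive constant depending only on $\alpha$. Theorem 3 shows that $M_\alpha/M\to1$ for sparse vectors.

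For the Sobolev ellipsoid of order $s>0$ and squared radius $B$, defined in Section 3, Theorem 4 shows that both minimax values of $E\psi$ have the form

$$[(2s+1)B]^{1/(2s+1)}\left[\frac{\beta\sigma^2}{\pi n}\right]^{2s/(2s+1)}(1+o(1)).$$

Without a test, $\beta=s/(s+1)$. This is the constant of Pinsker [17]; see Nussbaum [16] for regression. Under the most exacting test, $\beta=4s/(2s+3)$. The ratio of the errors therefore tends to

$$\kappa_s=\left[\frac{4(s+1)}{2s+3}\right]^{2s/(2s+1)}, \tag{1.2}$$

which is 1.37, 1.54 and 1.70 for $s=1,2,4$. A two-sided chi-square test in each of a fixed set of frequency bands forces this loss. Reinsch's rule $S=\sigma^2$, applied in each band separately, loses no more. The loss disappears if $S$ is suitably reduced in the low bands.

Theorem 5 returns to (B), with its constraint replaced by $y-f\in C$ for an arbitrary closed set $C$. For $0<s\le2m$, the solution can be asymptotically minimax only if $P(\epsilon\in C)\to0$. In this sense Wahba's advice to fit more closely than the noise suggests applies to every residual criterion. Our noise assumption is stronger than hers, and our criterion is minimax, whereas hers concerns a fixed curve.

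The earlier results known to us restrict the estimator. Hall and Titterington [10] compare choices of the parameter within families of linear smoothers. Blanchard, Hoffmann and Reiß [1] give lower bounds for rules that stop a singular value expansion by watching the residual norm. Cheng, Duchi and Kuditipudi [3] study the cost of keeping the training error high, for linear estimators in overparameterized regression.

The closest idea comes from image restoration. Blau and Michaeli [2] showed that requiring an estimate to have the prior distribution of the unknown at most doubles the Bayes error. Freirich, Michaeli and Meir [8] identified the excess as a squared transportation distance. The functional $w$ below is theirs, with the noise in the role of the unknown. The new steps are to show that this functional governs the minimax cost of passing a single test, and to maximize it over priors.

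## 2. The Cost of Passing a Test

Divide all vectors by $\sigma$, so that $\epsilon$ has the standard normal law $\gamma$ on $\mathbb R^n$. Write $|\cdot|$ for the Euclidean norm, $L(f,g)=E|f-g|^2$, and $c(p)=(2\log(1/p))^{1/2}$. For laws $P,Q$ with finite second moments, let $d_2(P,Q)^2$ be the infimum of $E|X-X'|^2$ over all couplings of $X\sim P$ and $X'\sim Q$.

We use four standard results.

(i) (Minimax theorem [7].) Let $F(x,z)$ be real valued. Suppose it is convex and continuous in $x$ on a compact convex set, and concave in $z$ on a convex set. Then $\min_x\sup_zF=\sup_z\min_xF$.

(ii) (Kantorovich duality [21, Theorem 1.3].) For bounded continuous $h$ put $h^*(x)=\inf_z\{|x-z|^2+h(z)\}$. Then

$$d_2(P,Q)^2=\sup_h\left\{\int h^*dP-\int h\,dQ\right\}.$$

(iii) (Talagrand [20].) The quantity $d_2(Q,\gamma)^2$ is at most twice the relative entropy of $Q$ with respect to $\gamma$. In particular, $d_2(Q,\gamma)\le c(p)$ if $Q\le\gamma/p$.

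(iv) (See [13].) A 1-Lipschitz function $X$ of a standard normal vector satisfies $\operatorname{Var}X\le1$ and $P(|X-EX|>x)\le2e^{-x^2/2}$. If also $X\ge0$ and $\|X\|=(EX^2)^{1/2}$, it follows that

$$E(X-\|X\|)^2=2\|X\|(\|X\|-EX)\le2\operatorname{Var}X\le2. \tag{2.1}$$

Now let $g$ have a prior distribution $\mu$. The residual of the Bayes estimator is $e=E(\epsilon\mid y)$, and the Bayes error is $b(\mu)=E|\epsilon-e|^2$. Put

$$w(\mu)=b(\mu)+d_2(\text{law of }e,\ \gamma)^2,\qquad W=\sup_{\mu\text{ on }\Theta}w(\mu).$$

Since $f-g=\epsilon-(y-f)$, every estimator satisfies

$$\int L(f,g)\,d\mu(g)=b(\mu)+E|(y-f)-e|^2. \tag{2.2}$$

**Lemma 1.** Let $\Theta$ be compact, $C$ closed and nonempty, and $v$ a continuous function on $\Theta$. Then

$$\inf_{f\text{ passes }C}\ \sup_{g\in\Theta}\{L(f,g)-v(g)\}=\sup_{\mu\text{ on }\Theta}\left\{b(\mu)+E\operatorname{dist}(e,C)^2-\int v\,d\mu\right\}.$$

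*Proof.* The inequality $\ge$ follows from (2.2).

For the reverse, consider the estimators that pass $C$ and satisfy $|f|\le A(1+|y|)$ for some constant $A$. Their risk functions are continuous, and form a convex set because randomization is allowed. The priors on $\Theta$ form a weakly compact convex set. By (i), the infimum over these estimators may be interchanged with the supremum over priors.

For a given $\mu$, take $y-f$ to be a point of $C$ nearest to $e$, breaking ties lexicographically. Since $y-e=E(g\mid y)$ is bounded, this estimator satisfies the growth condition. By (2.2) its Bayes error is $b(\mu)+E\operatorname{dist}(e,C)^2$. ∎

The next lemma says that it is almost as expensive to pass the worst single test as to acquire exactly the law of the noise. The dimension does not enter.

**Lemma 2.** For any law $P$ on $\mathbb R^n$ with finite second moment,

$$d_2(P,\gamma)-c(\alpha)\ \le\ \sup_{C\text{ of level }\alpha}\left(\int\operatorname{dist}(x,C)^2dP(x)\right)^{1/2}\le\ d_2(P,\gamma)+c(1-\alpha).$$

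*Proof.* Given $C$, let $Q$ be $\gamma$ conditioned on $C$. The integral is at most $d_2(P,Q)^2$. The upper bound follows from the triangle inequality and (iii).

For the lower bound, let $\mathcal Q$ be the set of probability laws $Q\le\gamma/\alpha$. It is convex and weakly compact. The function $F(Q,h)=\int h^*dP-\int h\,dQ$ is affine and continuous in $Q$, and concave in $h$. By (i), (ii) and (iii),

$$\sup_h\min_{Q\in\mathcal Q}F(Q,h)=\min_{Q\in\mathcal Q}d_2(P,Q)^2\ge\big(d_2(P,\gamma)-c(\alpha)\big)_+^2. \tag{2.3}$$

Fix $h$, and choose $t$ with $\gamma(h\le t)\ge1-\alpha$ and $\gamma(h\ge t)\ge\alpha$. Then $C=\{h\le t\}$ is a test of level $\alpha$, and $h^*(x)\le\operatorname{dist}(x,C)^2+t$. The law $Q$ obtained by conditioning $\gamma$ on $\{h\ge t\}$ belongs to $\mathcal Q$, and $\int h\,dQ\ge t$. Hence

$$\min_{Q\in\mathcal Q}F(Q,h)\le\int\operatorname{dist}(x,C)^2dP(x).$$

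Together with (2.3), this proves the lemma. ∎

**Theorem 1.** Let $\Theta\subset\mathbb R^n$ be compact and $0<\alpha<1$.

(a) $M\le W\le2M$, and $\sqrt W-c(\alpha)\le\sqrt{M_\alpha}\le\sqrt W+c(1-\alpha)$.

(b) If $C$ is a convex test of level $\alpha$, then $M(\Theta,C)\le M+c(1-\alpha)^2$.

(c) For any estimator $f$, any test $C$ of level $\alpha$ and any $\eta>0$, there is an estimator $\tilde f$ that passes $C$ and satisfies

$$L(\tilde f,g)\le(2+\eta)L(f,g)+(2+1/\eta)\,c(1-\alpha)^2\qquad\text{for all }g\in\Theta.$$

*Proof.* (a) Lemma 1 with $v=0$ gives $M=\sup_\mu b(\mu)$ and

$$M_\alpha=\sup_\mu\left\{b(\mu)+\sup_CE\operatorname{dist}(e,C)^2\right\}.$$

The function $x\mapsto(b+x^2)^{1/2}$ is increasing and 1-Lipschitz for $x\ge0$, so Lemma 2 gives the bounds on $\sqrt{M_\alpha}$. The coupling $(e,\epsilon)$ shows that $d_2(\text{law of }e,\gamma)^2\le b(\mu)$. Thus $b\le w\le2b$.

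(b) Here $\operatorname{dist}(\cdot,C)^2$ is convex. By Jensen's inequality and Lemma 2 with $P=\gamma$,

$$E\operatorname{dist}(e,C)^2\le E\operatorname{dist}(\epsilon,C)^2\le c(1-\alpha)^2.$$

Now apply Lemma 1.

(c) Projecting $f$ on the convex hull of $\Theta$ does not increase its error and makes its risk continuous. We may therefore take $v=(2+\eta)L(f,\cdot)$ in Lemma 1. Then $\int v\,d\mu\ge(2+\eta)b(\mu)$. With $c=c(1-\alpha)$, we have

$$b+E\operatorname{dist}(e,C)^2\le b+(\sqrt b+c)^2\le(2+\eta)b+(1+1/\eta)c^2.$$

The infimum in Lemma 1 is thus strictly less than $(2+1/\eta)c^2$. ∎

To evaluate $W$ we need a bound for $w(\mu)$ that holds for all priors, including those with dependent coordinates. We use Rosenblatt's triangular transformation [19], and treat its derivative as in Talagrand's proof of (iii).

Let $\mu$ have compact support, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $p_i$ and $F_i$ be the conditional density and distribution function of $y_i$ given $y_1,\dots,y_{i-1}$. Put

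$$T_i=\Phi^{-1}(F_i(y_i)),\qquad T_i'=\frac{\partial T_i}{\partial y_i}=\frac{p_i(y_i)}{\varphi(T_i)}>0.$$

The vector $T$ is a function of $y$ and has law $\gamma$. Since $p_i$ is a mixture of translates of $\varphi$ by bounded amounts, $T_i-y_i$ is bounded. Integration by parts in $\epsilon_i$ gives $E\,\epsilon_iT_i=E\,T_i'$. Therefore

$$w(\mu)\le b(\mu)+E|T-e|^2=E|T-\epsilon|^2=2\sum_{i=1}^nE(1-T_i'). \tag{2.4}$$

**Lemma 3.** Let $\omega(\tau)=2-2(1+\tau)^{-1/2}$. If $\mu$ has compact support and $\tau_i=Eg_i^2$, then $w(\mu)\le\sum_i\omega(\tau_i)$.

*Proof.* Let $q_i$ be the $N(0,1+\tau_i)$ density. Since $Ey_i^2=1+\tau_i$ and $ET_i^2=1$,

$$E\log T_i'=E\log\frac{p_i(y_i)}{q_i(y_i)}+E\log\frac{q_i(y_i)}{\varphi(T_i)}\ge-\tfrac12\log(1+\tau_i).$$

Here the first term is an average of relative entropies, and so is nonnegative. Jensen's inequality gives $ET_i'\ge(1+\tau_i)^{-1/2}$. Substitute this in (2.4). ∎

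Normal priors attain this bound. Let the $g_i$ be independent $N(0,\tau_i)$, and put $\xi_i=(1+\tau_i)^{1/2}$ and $Z_i=y_i/\xi_i$. Then $Z$ has law $\gamma$, and

$$e_i=Z_i/\xi_i,\qquad b=\sum_i(1-\xi_i^{-2}),\qquad d_2(\text{law of }e,\gamma)^2=\sum_i(1-\xi_i^{-1})^2. \tag{2.5}$$

The last sum is attained by the coupling $(e,Z)$, and is a lower bound by the Cauchy–Schwarz inequality in each coordinate. The two sums add to $\sum_i\omega(\tau_i)$.

These priors are not supported on $\Theta$, so we need a version of (2.2) that survives conditioning.

**Lemma 4.** Under such a normal prior, every estimator satisfies

$$|f-g|=\big(b+|(y-f)-e|^2\big)^{1/2}+X,\qquad EX^2\le2.$$

*Proof.* The vector $\epsilon-e$ is independent of $(y,f)$, and has independent centered normal coordinates with variances at most one. Condition on $(y,f)$ and apply (2.1) to $|f-g|=|(\epsilon-e)-((y-f)-e)|$. ∎

**Theorem 2.** Let $\Theta=\{g:\sum a_ig_i^2\le1\}$, with arbitrary $a_i>0$, and let

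$$V=\max\Big\{\sum_i\omega(\tau_i):\ \tau_i\ge0,\ \sum_ia_i\tau_i\le1\Big\}.$$

Then

$$\sqrt V-c(\alpha)-23\ \le\ \sqrt{M_\alpha}\ \le\ \sqrt V+c(1-\alpha).$$

*Proof.* Lemma 3 gives $W\le V$, so the upper bound follows from Theorem 1.

For the lower bound, use the normal prior with the maximizing variances. By Lemma 2 and (2.5), there is a test $C$ of level $\alpha$ for which $\Delta=\|\operatorname{dist}(e,C)\|$ satisfies

$$(b+\Delta^2)^{1/2}\ge\sqrt V-c(\alpha)-1.$$

The variable $\operatorname{dist}(e,C)$ is a 1-Lipschitz function of $Z$. By (2.1) and Lemma 4, every estimator that passes $C$ satisfies

$$|f-g|\ge(b+\Delta^2)^{1/2}-X',\qquad EX'^2\le8. \tag{2.6}$$

Next, $Y=\sum a_i(g_i^2-\tau_i)$ has mean zero and $EY^4\le15\|Y\|^4$. Hölder's inequality gives $E|Y|\ge\|Y\|/\sqrt{15}$. On the other hand, $E|Y|=2EY_-\le2\|Y\|P(Y<0)^{1/2}$. Hence $P(g\in\Theta)\ge1/60$.

Take root mean squares in (2.6), conditionally on $g\in\Theta$. This gives

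$$\sup_{g\in\Theta}L(f,g)^{1/2}\ge(b+\Delta^2)^{1/2}-\sqrt{480},$$

and $\sqrt{480}<22$. ∎

For the ball $|g|^2\le n\tau$ we have $V=n\omega(\tau)$ and $M\le n$. Letting $n$ and $\tau$ grow shows that the factor two in Theorem 1 cannot be reduced. The other extreme also occurs.

**Theorem 3.** Let $1\le k\le n$, and let $\Theta$ consist of the vectors with at most $k$ nonzero entries, each of absolute value at most $H<\infty$. Then

$$W\le2k\log(n/k)+6k.$$

Consequently, if $\alpha$ is fixed, $n/k\to\infty$ and $H^2\ge2\log(n/k)$, then $M_\alpha/M\to1$.

*Proof.* Fix a prior on $\Theta$, and let $\eta_i=P(g_i\ne0\mid y_1,\dots,y_{i-1})$. Then $p_i\ge(1-\eta_i)\varphi$. On the event $g_i\ne0$ use $1-T_i'\le1$. On the event $g_i=0$ use

$$1-T_i'\le-\log T_i'\le-\log(1-\eta_i)+\tfrac12(\epsilon_i^2-T_i^2).$$

We have $-(1-\eta_i)\log(1-\eta_i)\le\eta_i$ and $\sum E\eta_i\le k$. Since $E\epsilon_i^2=ET_i^2$, we also have

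$$E[(\epsilon_i^2-T_i^2);\,g_i=0]\le E[T_i^2;\,g_i\ne0].$$

Thus (2.4) gives, for any $t\ge0$,

$$w(\mu)\le4k+E\sum_{i:\,g_i\ne0}T_i^2\le4k+kt+nE(T_1^2-t)_+\le4k+kt+2ne^{-t/2}.$$

Take $t=2\log(n/k)$ to obtain the first assertion.

It is known that $M=(2+o(1))k\log(n/k)$ as $n/k\to\infty$, the lower bound requiring only entries of size at most $(2\log(n/k))^{1/2}$; see [5] and [12, Chapter 8]. The second assertion now follows from Theorem 1. ∎

## 3. The Optimal Residuals for Smooth Curves

We now adopt the setting of [22]. Let $m\ge1$ and $t_i=(2i-1)/2n$. Put $\lambda_\nu=[(\nu-\frac12)\pi]^{-2m}$. Let $\phi_\nu(t)$ be $\sqrt2\sin(\nu-\frac12)\pi t$ for odd $m$, and $\sqrt2\cos(\nu-\frac12)\pi t$ for even $m$. The kernel $\sum_\nu\lambda_\nu\phi_\nu(t)\phi_\nu(t')$ reproduces the subspace $\mathcal H$ of $W_2^{(m)}$ determined by the boundary conditions of [22], with squared norm $J$. The vectors $\bar\phi_\nu=n^{-1/2}(\phi_\nu(t_i))_{i\le n}$, $\nu\le n$, are orthonormal.

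From now on, $x_\nu$ denotes the coordinate of $x/\sigma$ along $\bar\phi_\nu$. The noise remains standard normal in these coordinates.

**Lemma 5.** The least value of $J$ among curves in $\mathcal H$ with value vector $f$ is $(\sigma^2/n)\sum_{\nu\le n}\rho_\nu f_\nu^2$. Here

$$c_m\nu^{2m}\le\rho_\nu\le(\pi\nu)^{2m}$$

for a constant $c_m>0$, and $\rho_\nu/(\pi\nu)^{2m}\to1$ whenever $\nu\to\infty$ and $\nu/n\to0$.

*Proof.* The least value is the quadratic form of $Q_n^{-1}$, where $Q_n$ is the matrix of kernel values at the $t_i$. For each $j\ge1$ there is exactly one $\nu\le n$ with $2j-1\equiv\pm(2\nu-1)\pmod{4n}$. For this $\nu$ we have $\phi_j(t_i)=\pm\phi_\nu(t_i)$, with a sign independent of $i$.

Thus $\bar\phi_\nu$ is an eigenvector of $Q_n$ with eigenvalue $n/\rho_\nu$, where $1/\rho_\nu$ is the sum of the corresponding $\lambda_j$. Apart from $j=\nu$, these indices exceed $n$, and at most two occur among any $2n$ consecutive integers. Hence $0\le1/\rho_\nu-\lambda_\nu=O(n^{-2m})$, uniformly in $\nu$. ∎

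For fixed $s>0$ and $B>0$, define the Sobolev ellipsoid

$$\Theta=\Big\{g:\ \frac{\sigma^2}n\sum_{\nu\le n}\rho_\nu^{s/m}g_\nu^2\le B\Big\}=\Big\{g:\ \sum_{\nu\le n}a_\nu g_\nu^2\le N\Big\}, \tag{3.1}$$

where $a_\nu=\rho_\nu^{s/m}/\pi^{2s}$ and $N=nB/(\sigma^2\pi^{2s})$. For $s=m$ this is exactly the set of value vectors of curves in $\mathcal H$ with $J\le B$. The case $s=2m$ is the discrete form of the smoothness assumed in [22]. Put

$$\beta_0=\frac s{s+1},\qquad\beta_1=\frac{4s}{2s+3},\qquad k_j=\left[\frac{(2s+1)N}{\beta_j}\right]^{1/(2s+1)},\quad j=0,1.$$

Then $\beta_1k_1/(\beta_0k_0)=\kappa_s$. All limits below are taken as $n\to\infty$ with $m,s,B,\sigma$ fixed. Thus $k_j$ is of order $n^{1/(2s+1)}$.

In the manner of Efroimovich and Pinsker [6], divide $\{1,\dots,n\}$ into *bands*. These are the nonempty sets

$$I=\{\nu:\ j\le(\log n)(\log\nu)<j+1\},\qquad j=0,1,\dots.$$

There are $\ell\le1+\log^2n$ bands, and the ratio of two indices in one band tends to one uniformly. Let $D_I$ be the size of $I$, let $x_I$ be the restriction of $x$ to $I$, and put $a_I=\min_{\nu\in I}a_\nu$.

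The *band test* is

$$C_n=\{x:\ \big||x_I|-D_I^{1/2}\big|\le z\text{ for all }I\},\qquad z=1+c(\alpha/(2\ell)).$$

It has level $\alpha$ by (iv), since $0\le D_I^{1/2}-E|\epsilon_I|\le1$.

Given numbers $r_I\in[0,1]$, the *band rule* is the estimator

$$f_I=y_I-r_ID_I^{1/2}\,y_I/|y_I|,$$

with any unit vector used for $y_I/|y_I|$ when $y_I=0$. In the original units, its residual mean square in band $I$ is exactly $S_I=r_I^2\sigma^2$.

**Lemma 6.** For the band rule and any $q\ge0$,

$$E|f_I-g_I|^2\le D_I(1+r_I^2-3r_Iq+r_Iq^3)+r_Iq^3|g_I|^2+2.$$

*Proof.* Drop the subscript and put $\xi^2=1+|g|^2/D$. For $D\ge2$, integration by parts and Jensen's inequality give

$$E\langle\epsilon,y/|y|\rangle=(D-1)E|y|^{-1}\ge(D-1)/(D^{1/2}\xi).$$

For $D=1$ the left side is positive, so the resulting inequality still holds. Expanding $|\epsilon-rD^{1/2}y/|y||^2$, we obtain

$$E|f-g|^2\le D(1+r^2-2r/\xi)+2.$$

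Finally, the inequality of arithmetic and geometric means gives

$$-2/\xi\le-3q+q^3\xi^2, \tag{3.2}$$

and the lemma follows. ∎

**Theorem 4.** Let $\Theta$ be given by (3.1), and fix $0<\alpha<1$.

(a) $M\sim\beta_0k_0$ and $M_\alpha\sim\beta_1k_1$. Thus $M_\alpha/M\to\kappa_s$.

(b) If $P(y-f\in C_n)\to1$ uniformly over $g\in\Theta$, then $\sup_\Theta L(f,g)\ge(\kappa_s-o(1))M$. The band rule with all $S_I=\sigma^2$ passes $C_n$ and has $\sup_\Theta L(f,g)\sim\kappa_sM$. Neither this rule nor $C_n$ depends on $s$ or $B$.

(c) The band rule with $S_I=\sigma^2\min(1,a_I^{1/2}/k_0^s)$ has $\sup_\Theta L(f,g)\sim M$. Its residual mean square is $R(f)=\sigma^2[1-(1+o(1))M/n]$.

*Proof. Upper bounds.* Let $k$ be $k_0$ or $k_1$. If $\nu/k\to u>0$, then both $a_\nu/k^{2s}$ and $a_I/k^{2s}$ tend to $u^{2s}$, where $I$ is the band containing $\nu$. Both exceed one when $\nu/k$ exceeds a suitable constant. The limits of the sums below therefore follow by bounded convergence.

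Apply Lemma 6 with $r_I=1$ and $q^3=\min(1,a_I/k_1^{2s})$, and sum over the bands. Uniformly on $\Theta$,

$$L(f,g)\le k_1\int_0^1(2-3u^{2s/3}+u^{2s})\,du+\frac N{k_1^{2s}}+o(k_1)=(\beta_1+o(1))k_1. \tag{3.3}$$

Here we used $\ell=o(k_1)$ and

$$\frac N{k_1^{2s+1}}=\frac{\beta_1}{2s+1}=\frac3{2s+3}-\frac1{2s+1}.$$

By (3.2), $\omega(\tau)\le2-3q+q^3+q^3\tau$. The same calculation, made coordinate by coordinate, gives $V\le(\beta_1+o(1))k_1$. By Theorem 2, this bounds $M_\alpha$ as well.

Next apply Lemma 6 with $r_I=q=\min(1,a_I/k_0^{2s})^{1/4}$, which is the rule in (c). This gives

$$L(f,g)\le k_0\int_0^1(1-u^s)^2du+\frac N{k_0^{2s}}+o(k_0)=(\beta_0+o(1))k_0. \tag{3.4}$$

For this rule, $n-|y-f|^2=\sum_ID_I(1-r_I^2)\sim k_0\int_0^1(1-u^s)\,du=\beta_0k_0$.

*Lower bounds.* Let $(p,k)$ be either $(s/2,k_0)$ or $(2s/3,k_1)$. Fix $0<\eta<1$, put $K=(1-\eta)k$, and use the normal prior with

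$$\xi_\nu=\max(1,K/\nu)^p. \tag{3.5}$$

The numbers $a_\nu\tau_\nu$ are $O(K^{2s})$ and vanish for $\nu\ge K$. Thus $\sum a_\nu g_\nu^2$ has variance $O(K^{4s+1})=o(N^2)$. In both cases its mean is asymptotic to

$$K^{2s+1}\int_0^1(u^{2s-2p}-u^{2s})\,du=(1-\eta)^{2s+1}N.$$

Hence $P(g\in\Theta)\to1$. We shall combine this with

$$\sup_\Theta L(f,g)\ge E[\,|f-g|^2;\ g\in\Theta]. \tag{3.6}$$

For $p=s/2$, (2.5) gives $b\sim\beta_0K$. By Lemma 4, every estimator has $|f-g|^2\ge(\beta_0-o_P(1))K$. Use (3.6) and let $\eta\to0$. Together with (3.4), this proves $M\sim\beta_0k_0$, and hence (c).

For $p=2s/3$, let $\theta_I=\max_{\nu\in I}\xi_\nu^{-1}\le1$. Then $|e_I|\le\theta_I|Z_I|$. Every $x\in C_n$ therefore satisfies

$$|x_I-e_I|\ge D_I^{1/2}(1-\theta_I)-z-\big||Z_I|-D_I^{1/2}\big|.$$

By the triangle inequality over the bands and (2.1),

$$\operatorname{dist}(e,C_n)\ge\Big[\sum_ID_I(1-\theta_I)^2\Big]^{1/2}-z\ell^{1/2}-O_P(\ell^{1/2}).$$

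The sum is asymptotic to $K\int_0^1(1-u^p)^2du$, and $z^2\ell=o(K)$. Also $b\sim K\int_0^1(1-u^{2p})\,du$. By Lemma 4, on the event $y-f\in C_n$,

$$|f-g|^2\ge K\int_0^1(2-2u^p)\,du-o_P(K)=(\beta_1-o_P(1))K.$$

Under the hypothesis of (b), this event has probability tending to one. Use (3.6) and let $\eta\to0$. We obtain $\sup_\Theta L(f,g)\ge(\beta_1-o(1))k_1$, and in particular the same lower bound for $M_\alpha$. With (3.3) and the upper bound for $M_\alpha$, this proves (a) and (b). ∎

Part (c) is the analogue of Wahba's formula for $S$: the residual mean square falls short of $\sigma^2$ by asymptotically the minimax value of $E\psi$. The total shortfall, however, is not essential. Multiply the residual in (c) by the constant that makes $R(f)=\sigma^2$. This moves the estimator by $O(M/\sqrt n)=o(\sqrt M)$, so it remains asymptotically minimax. By (b), what cannot be removed is the shortfall within the low bands.

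We turn finally to the smoothest curve consistent with a test. Given a closed nonempty set $C$, let $f_C$ be any measurable solution of

(B′) minimize $J(f)$ over $\mathcal H$ subject to $y-f\in C$.

A solution exists by Lemma 5. Problem (B′) includes (B) and its versions with weighted or multiscale norms of the residual. These constraints are convex, so by Theorem 1(b) some efficient estimator passes them whenever their level is fixed. The next theorem shows that the smoothest one is not efficient.

**Theorem 5.** Let $\Theta$ be given by (3.1) with $0<s\le2m$. Put

$$A_1=\int_0^1u^{2m}(u^{-s/2}-u^{s/2})^2du,\qquad A_0=\int_0^1u^{2m}(u^{-s/2}-1)^2du,$$

and $\delta=(\sqrt{A_1}-\sqrt{A_0})^2/\beta_0>0$. For any sequence of closed nonempty sets $C$, which may depend on $n$, $s$ and $B$,

$$\sup_{g\in\Theta}L(f_C,g)\ge\big[1+\delta\,P(\epsilon\in C)-o(1)\big]M.$$

*Proof.* Use the prior (3.5) with $p=s/2$ and $K=(1-\eta)k_0$. Define the seminorm

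$$\|x\|_*^2=(\pi K)^{-2m}\sum_{\nu\le K}\rho_\nu x_\nu^2.$$

By Lemma 5, $\|x\|_*\le|x|$.

The vector $Z$ has the law of the noise, so the event $Z\in C$ has probability $P(\epsilon\in C)$. On this event $y-Z$ satisfies the constraint in (B′). Its coordinates vanish for $\nu>K$, and therefore $\|f_C\|_*\le\|y-Z\|_*$. It follows that on this event

$$|(y-f_C)-e|\ge\|y-e\|_*-\|y-Z\|_*. \tag{3.7}$$

Now $(y-e)_\nu=(\xi_\nu-\xi_\nu^{-1})Z_\nu$ and $(y-Z)_\nu=(\xi_\nu-1)Z_\nu$. The two squared seminorms in (3.7) are sums of at most $K$ independent chi-square variables, with coefficients that are bounded because $s\le2m$. By Chebyshev's inequality, their ratios to $K$ converge in probability to $A_1$ and $A_0$, respectively. Clearly $A_1>A_0$. Lemma 4 now gives

$$|f_C-g|^2\ge\beta_0K\big[1+\delta\,1_{\{Z\in C\}}-o_P(1)\big].$$

Since $P(g\in\Theta)\to1$, the theorem follows from (3.6) on letting $\eta\to0$. ∎

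Unlike $\kappa_s$, the constant $\delta$ is not claimed to be best possible.
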